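# Deterministic Maximum Flow From Static Expander Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We reprove that directed maximum flow with polynomially bounded integer capacities can be solved exactly in deterministic $m^{1+o(1)}$ time. The earlier short proofs import a fully dynamic min-ratio cut structure and an approximate flow solver. Ours needs neither: the only algorithm it imports is a static expander decomposition of undirected graphs. We descend a convex potential along the cuts of a tree whose weights may be far too large, and we remove the resulting error by averaging a few iterates.

## 1 Introduction

The first almost-linear algorithm for maximum flow is due to Chen et al. [CKL+22]. Van den Brand et al. [VDBCK+24] gave a deterministic dual algorithm built on a dynamic min-ratio cut structure. Its outer analysis was shortened by Li and Wice [LW26], following Li [Li26], and by the note [Log26]. Both notes take the structure as a black box. Behind it are about twenty-five pages on maintaining an expander hierarchy and detecting changes across edges. Both notes also call an approximate flow solver. The primal algorithm of Kyng et al. [KMPS26] rests instead on a dynamic distance oracle. Wice [Wic26] recently reached near-linear time from static congestion approximators, but his algorithm is randomized.

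We give a deterministic proof that imports one static algorithm (Theorem 3). Its only data structures are lists, heaps, and a shallow tree.

**Theorem 1.** *Given a directed graph with $m$ arcs and integer capacities bounded by a polynomial in $m$, and vertices $s\ne t$, a deterministic algorithm computes an exact maximum $s$–$t$ flow in $m^{1+o(1)}$ time.*

A tree that approximates the cuts of a graph is easy to repair when an edge is inserted [CGH+20]. The hard operation is lowering a weight, and we never perform it. We insert the new weight beside the old one and rebuild when progress stops. One such stall may prove nothing, but a geometric average of consecutive stalls is a certificate (Lemma 7). To our knowledge this use of averaging is new.

The other ideas are adapted from earlier work:

- Cut toggling with lazy detection comes from [VDBCK+24].
- Our weights are a two-sided form of those in [Li26, LW26].
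- The retry rule follows the rebuilding game of [CKL+22].
- Iterating on the unrouted demand follows Sherman [She13].

We make no attempt to optimize the $o(1)$. Section 2 shows how to halve the capacities of a routing problem, and Section 3 deduces Theorem 1.

Let $B$ be the incidence matrix, with $(By)_e=y_v-y_{v'}$ for $e=(v,v')$. Write $\partial S$ for the arcs or edges with exactly one end in $S$. Vector inequalities and absolute values are coordinatewise.

## 2 Main proof

Call a demand $d$ *routable in* $c$ if $B^\top f=d$ for some $f$ with $|f|\le c$. By the max-flow min-cut theorem, this holds exactly when $|d(S)|\le c(\partial S)$ for all $S\subseteq V$.

Let $G=(V,E)$ be loopless and weakly connected, with between $1$ and $m$ arcs. Let $P\ge m$ be polynomial in $m$, let $0\le c\le P-1$, and suppose that $d$ is routable in $c$. The goal of this section is to find $\bar f$ and $c'\ge0$ such that

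$$|\bar f|+2c'\le c+1,\qquad d-B^\top\bar f\ \text{ is routable in } c'. \tag{1}$$

Fix an integer constant $D\ge1$, assume that $m$ is sufficiently large, and put

$$q=\lceil m^{1/D^2}\rceil,\qquad \lambda=\frac1{2q^{2D}},\qquad \delta=\frac{\lambda}{16q^D}.$$

With $\hat c=c+1$, define

$$\psi_e(z)=\hat c_e|z|-\ln(1+\hat c_e|z|),\qquad \omega_e(z)=\frac1{|z|+1/\hat c_e},$$

and, for $y\in\mathbb R^V$,

$$\Phi(y)=\sum_e\psi_e((By)_e)-d^\top y .$$

Differentiation gives

$$|\psi_e'|+\omega_e=\hat c_e,\qquad \psi_e''=\omega_e^2. \tag{2}$$

Thus $\psi_e'$ is a flow on $e$ and $\omega_e$ is the capacity it leaves unused. The descent begins at $y=0$, where $\Phi=0$.

**Lemma 2** (Stability and range)**.**

1. *If $\omega_e(z_0)|z-z_0|\le\sigma\le1/2$, then $|\psi_e'(z)-\psi_e'(z_0)|\le4\sigma\,\omega_e(z_0)$.*
2. *Always $\Phi(y)\ge-m\ln(2P)$. If $\Phi(y)\le0$, then $P^{-2}\le\omega_e((By)_e)\le P$ for every $e$.*

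*Proof.* The function $1/\omega_e$ is 1-Lipschitz, so $\omega_e\le2\omega_e(z_0)$ between $z_0$ and $z$. Integrating $\psi_e''=\omega_e^2$ gives the first claim.

For the second, write $d=B^\top f^\star$ with $|f^\star|\le c$. Since $1+P|z|\le2Pe^{|z|/2}$,

$$\psi_e(z)-f^\star_ez\ \ge\ |z|-\ln(1+P|z|)\ \ge\ |z|/2-\ln(2P).$$

Summing gives $\Phi(y)\ge\|By\|_1/2-m\ln(2P)$. If $\Phi(y)\le0$, it follows that $1/P\le1/\omega_e\le2m\ln(2P)+1\le P^2$. □

**Static black box.** The following is Theorem 3.2 of [Li21]. Here $\operatorname{vol}$ is the sum of weighted degrees, and $w(Z,Z')$ is the total weight between two vertex sets.

**Theorem 3** (Boundary-linked expander decomposition [Li21])**.** *Let $H$ be an undirected multigraph with $n$ vertices, $p$ edges, and weights in $[1/\mathrm{poly}(n),\mathrm{poly}(n)]$. Let $r\ge1$ and $0<\phi\le\beta\le(\log n)^{-O(r^4)}$. In deterministic time $p^{1+O(1/r)}+\widetilde O(p/\phi^2)$ one can partition $V(H)$ into clusters with two properties. The edges between clusters weigh at most $(\log n)^{O(r^4)}\phi\operatorname{vol}(V(H))$. Whenever a cluster $Y$ is split in two, one of the parts, $Z$, satisfies*

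$$w(Z,Y\setminus Z)\ \ge\ \phi\operatorname{vol}_{H[Y]}(Z)+\beta\,w(Z,V(H)\setminus Y). \tag{3}$$

We use it only to build trees, by the construction of Goranci et al. [GRST21] (see also [Li21, Section 3.1]). We include the proof in the form we need.

Suppose that the nodes of a weighted tree $T$ include the vertices of a graph, and let $S$ be a set of those vertices. Write $T(S)$ for the least weight of a cut of $T$ that separates $S$ from the graph's other vertices.

**Lemma 4** (Static tree)**.** *Let $H$ be a connected loopless multigraph with at least one edge, whose size, weights, and inverse weights are bounded by a fixed polynomial in $m$. In deterministic time $O(q|E(H)|)$ one can find a rooted tree $T$ with leaf set $V(H)$ and all paths of at most $q$ edges, for which the following holds. Say that a tree edge $a$* carries *$b\in E(H)$ if it lies on the tree path between the ends of $b$, and set*

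$$w_a=\sum_{b\text{ carried by }a}w_b. \tag{4}$$

*Then every $w_a$ is positive, and $T(S)\le q\,w(\partial_HS)$ for all $S\subseteq V(H)$.*

*Proof.* Take $\phi=q^{-1/3}$, a large constant $r$, and an admissible $\beta=1/\mathrm{polylog}(m)$. Starting from $H_0=H$, obtain $H_{i+1}$ by decomposing $H_i$, contracting the clusters, and deleting loops. To keep the weights polynomial in the number of vertices, adjoin during each decomposition a disjoint path of $\lceil q^{1/4}\rceil$ equal edges, with the same total weight as $H_i$. By (3), no cluster meets both the path and $H_i$.

Each round multiplies the total weight by $\widetilde O(\phi)$, so a single vertex remains after $h=O(1)$ rounds. This gives the time bound. The contractions define $T$, and the edge above a vertex of $H_i$ has that vertex's weighted degree as its weight.

Let $S_0=S$. Given $S_i\subseteq V(H_i)$, consider each cluster that $S_i$ splits, and move the part $Z$ of (3) to the other side. The result is a union of clusters, hence a set $S_{i+1}\subseteq V(H_{i+1})$. By (3), $w(\partial S_{i+1})\le w(\partial S_i)/\beta$, and the moved vertices have total degree at most $w(\partial S_i)/\phi$. The node set $\bigcup_iS_i$ cuts exactly the tree edges above moved vertices. Therefore

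$$T(S)\le h\beta^{-h}\phi^{-1}w(\partial_HS)\le q\,w(\partial_HS).\qquad\square$$

**Patching the tree.** To *read* an arc $e$ is to record

$$f_e=\psi_e'((By)_e),\qquad w_e=\omega_e((By)_e),$$

and to create a new undirected *copy* of $e$ with weight $w_e$. The newest copy of $e$ is its *current* copy. Recorded values stay fixed between readings, and $g=d-B^\top f$ denotes the recorded unrouted demand. Initially every arc is read at $y=0$.

We keep a rooted tree $T$ whose nodes include $V$, built by a stack of patches. When the stack is empty, $T$ is just $V$ with no edges, and $T(S)=0$. Copies and tree edges are both called *links*. The weight of a link never changes. A current copy is *loose* if it belongs to no patch on the stack.

- **Patch.** Let $X$ consist of the ends of the loose copies and all their ancestors in $T$. The patch is the connected graph $H$ formed by $T[X]$ and the loose copies. Push it on the stack, and replace $T[X]$ by the tree that Lemma 4 gives for $H$. The root of that tree becomes the root of $T$, and the rest of $T$ stays attached to $X$. If nothing is loose, push an empty patch.
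- **Undo.** Pop the top patch, delete the tree edges and nodes that it created, and restore $T[X]$.

A link belongs to at most one patch on the stack, so at most $q$ tree edges carry it. If Patch turns $T$ into $T'$, then

$$T'(S)\le q\big(T(S)+w(\partial S)\big)\qquad\text{for all }S\subseteq V. \tag{5}$$

To see this, take a cut attaining $T(S)$ and extend its restriction to $X$ over the new nodes by Lemma 4.

**Toggles and debts.** For an edge $a$ of $T$, let $V_a$ be the set of vertices of $V$ below it. Call $a$ *overloaded* if $|g(V_a)|>\lambda w_a$. To *toggle* such an edge, set

$$y\leftarrow y+\operatorname{sign}(g(V_a))\,\frac{\delta}{w_a}\,\mathbf 1_{V_a}.$$

A toggle may affect many arcs, so we notify them lazily. The toggled edge *receives* the amount $\delta/w_a$. Whenever a tree edge receives an amount, its *debt* to each link that it carries grows by that amount. This rule also applies to tree edges that a later patch has taken out of $T$. When a debt is paid, the link receives it and the debt returns to zero. A debt to $b$ is *due* when it is at least $\delta/w_b$. Undo pays all debts of the edges that it is about to delete.

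**The algorithm.** Put

$$N=\frac{2m\ln(2P)}{\lambda\delta},\qquad L=1+\lceil3\log_2P\rceil,\qquad k=L\big(\lfloor N^{1/D}\rfloor+1\big).$$

The algorithm is the single call Run($D$).

> **Run(0).** Repeat:
> 1. Pay due debts until none is due.
> 2. If the current copy of some arc $e$ has received at least $\delta/w_e$ in total, read that one arc and return *busy*.
> 3. If no edge of $T$ is overloaded, return *stalled*. Otherwise toggle one.
>
> **Run($j$), for $j\ge1$.** Repeat $k$ times:
> 1. Patch; Run($j-1$); Undo.
> 2. If this call's last $L$ subcalls all stalled, return *stalled*.
>
> If the loop finishes, return *busy*.

The stack never holds more than $D$ patches, and no copy is loose during a toggle.

**Lemma 5** (Progress)**.** *Every toggle lowers $\Phi$ by at least $\lambda\delta/2$.*

*Proof.* A *chain* is a sequence of two or more links, each carrying the next, that ends in a copy. At any time, at most $q+\dots+q^D$ chains end in a given copy. By (4), weights do not increase along a chain, and $w_a$ is the sum of the final weights of all chains that start at $a$.

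Suppose that $a$ is toggled, and let $e\in\partial V_a$. Start from the current copy of $e$ and replace links by their tree paths, one patch after another. This produces a walk in $T$ between the ends of $e$, and that walk must use $a$. So some chain leads from $a$ to the current copy of $e$. In particular,

$$w(\partial V_a)\le w_a. \tag{6}$$

Consider any earlier toggle that changed $(By)_e$ since $e$ was last read. The size of the change equals the amount that the toggled edge received. Follow that amount along one chain to the current copy of $e$. Since edges pay before they are deleted, the amount has either arrived or is part of the first debt of a chain that still ends in this copy.

By steps 1 and 2, each such debt is below $\delta/w_e$, and so is the total that has arrived. The present toggle contributes at most $\delta/w_a\le\delta/w_e$. Throughout this toggle, therefore, $(By)_e$ differs from its value at the last reading by at most

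$$(2+q+\dots+q^D)\frac{\delta}{w_e}\le\frac{2q^D\delta}{w_e}=\frac{\lambda}{8w_e}.$$

Lemma 2 now gives $|\psi_e'((By)_e)-f_e|\le\lambda w_e/2$. By (6), the derivative of $\Phi$ in the direction $\operatorname{sign}(g(V_a))\mathbf 1_{V_a}$ is at most

$$-|g(V_a)|+\tfrac\lambda2\,w(\partial V_a)\le-\tfrac\lambda2\,w_a$$

along the whole step, whose length is $\delta/w_a$. □

Hence $\Phi\le0$ at all times, and Lemma 2 puts the weight of every copy in $[P^{-2},P]$. The stack holds at most $Dm$ copies, so counting chains puts every tree weight in $[P^{-2},2Dmq^DP]$. By induction on time, every use of Lemma 4 is valid.

**Lemma 6** (Counting)**.** *There are at most $N$ toggles, at most $DN$ payments of due debts, and at most $N$ readings after the initial ones. The call Run($D$) stalls.*

*Proof.* Lemmas 2 and 5 bound the toggles. If an amount $\eta$ is owed to or received by a link $b$, give it the *value* $\eta w_b$. Each toggle creates value $\delta$. By (4), a tree edge converts the value that it receives into debts of the same total value.

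Value moves only down the stack, so it is paid at most $D$ times, and it stops when it reaches a copy. Each payment of a due debt moves value at least $\delta$. Each reading supersedes a copy holding value at least $\delta$. This proves the counts.

A busy call Run($j$) with $j\ge1$ has at least $k/L$ busy subcalls. By induction it makes at least $(k/L)^j$ readings. Since $(k/L)^D>N$, Run($D$) cannot be busy. □

A stall shows that $g$ is small compared with $T$, but $T$ still contains old weights. In a sequence of consecutive stalls, however, the weights patched in before one stall are the final weights of the previous one. An average of the stalls therefore accounts for them. Only the first patch is an exception, and we give it a negligible coefficient.

**Lemma 7** (Averaging)**.** *Suppose that Run($j$) begins with tree $T$ and stalls. Then there is a convex combination $(\bar f,\bar w)$ of at most $L^j$ of the pairs $(f,w)$ held during the call, in which the final pair has coefficient at least $2^{-j}$, such that*

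$$|(d-B^\top\bar f)(S)|\le\lambda q^{2j}\big(T(S)+\bar w(\partial S)\big)\qquad\text{for all }S\subseteq V. \tag{7}$$

*Proof.* For $j=0$, take the final pair. The unique flow that routes $g$ in $T$ sends $|g(V_a)|\le\lambda w_a$ through each edge $a$. Hence $|g(S)|\le\lambda T(S)$.

For $j\ge1$, number the last $L$ subcalls $1,\dots,L$. Let $w^i$ be the recorded weights when subcall $i$ begins, and let $(\bar f^i,\bar w^i)$ be its combination. Define

$$(\bar f,\bar w)=\sum_{i=1}^L\theta_i(\bar f^i,\bar w^i),\qquad \theta_i=\frac{2^{i-1}}{2^L-1}.$$

Since $\theta_L\ge1/2$, the final pair has coefficient at least $2^{-j}$.

No arc is read between subcalls. So for $i\ge2$, the vector $w^i$ is the final weight vector of subcall $i-1$, and $w^i\le2^{j-1}\bar w^{i-1}$. Thus $\theta_iw^i\le2^j\theta_{i-1}\bar w^{i-1}$. For $i=1$, the weight range gives $\theta_1w^1\le2^{1-L}P\le P^{-2}\le\bar w$. Adding these inequalities,

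$$\sum_i\theta_iw^i\le(2^j+1)\,\bar w.$$

Each subcall begins with a tree obtained from $T$ by one Patch. By induction and (5),

$$\begin{aligned}|(d-B^\top\bar f)(S)|&\le\lambda q^{2j-2}\sum_i\theta_i\Big(qT(S)+q\,w^i(\partial S)+\bar w^i(\partial S)\Big)\\&\le\lambda q^{2j-2}\Big(qT(S)+q(2^j+2)\,\bar w(\partial S)\Big).\end{aligned}$$

For large $m$ we have $q\ge2^D+2$, and (7) follows. □

**Implementation.** The tree has depth at most $Dq$. Extend $y$ arbitrarily to each new node, and let a toggle shift all nodes below the toggled edge. Each edge $a$ of $T$ stores the difference of $y$ across it and its flow $g(V_a)$. When the stack is empty, we store $y$ and $g$ directly.

A toggle changes one stored difference. A reading adds up differences and updates flows along one tree path. Patch and Undo exchange two subtrees that both contain $X$ and meet the rest of $T$ only there. The differences and flows on one subtree are computed from those on the other in linear time.

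Each tree edge also stores the total that it has received, and a heap of the totals at which its debts fall due. We keep lists of the loose copies, the overloaded edges, the edges with a due debt, and the arcs waiting to be read. By Lemma 6, all toggles, due payments, and readings together take $\widetilde O(qN)$ time.

When Run($j$) itself calls Patch, at most $k^j$ copies are loose. For $j=D$ this holds because $m\le k^D$. For $j<D$, nothing is loose when the call begins, and the call makes at most $k^j$ readings. The patch therefore has $O(qk^j)$ edges, and building and undoing it takes $\widetilde O(q^2k^j)$ time, debts included. There are at most $k^{D-j+1}$ such patches. Summing over $j$ gives $\widetilde O(q^2k^{D+1})$.

Finally, a stalled call returns the times and coefficients of the pairs in Lemma 7. Each of the at most $L^D=\widetilde O(1)$ pairs for Run($D$) is recovered from a log of the readings in $O(N)$ time.

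**Theorem 8** (Halving)**.** *Let $G$, $c$, and $d$ be as at the start of this section, so that $c$ is polynomially bounded and $d$ is routable in $c$. For every fixed $D$, vectors satisfying (1) can be found deterministically in $m^{1+O(1/D)}$ time. The constant in the exponent is absolute.*

*Proof.* Run($D$) stalls by Lemma 6, and it begins with $T(S)=0$. Since $\lambda q^{2D}=1/2$, Lemma 7 shows that $d-B^\top\bar f$ is routable in $c'=\bar w/2$. By (2), every recorded pair satisfies $|f|+w\le c+1$, and so does the convex combination $(\bar f,\bar w)$. This proves (1). Both $qN$ and $q^2k^{D+1}$ are $m^{1+O(1/D)}$. □

We have counted arithmetic operations, but $O(\log m)$-bit numbers suffice. Round recorded values and step lengths toward zero to multiples of a sufficiently small inverse polynomial. This preserves $|f|+w\le c+1$, and tree weights and debts are still exact sums. The decrease in Lemma 5 remains at least $\lambda\delta/4$, and all weights remain at least $P^{-2}/2$. So it is enough to double $N$ and add one to $L$.

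## 3 Cleanup

Let $u$ be the input capacities. Delete loops and everything outside the weak component of $s$. If $t$ is deleted, the zero flow is maximum. Otherwise, suppose that an $s$–$t$ flow of integer value $F$ exists. We show how to find an integral one.

Let $M$ be the power of two in $[m^2,2m^2)$, and put

$$P=m+M\|u\|_\infty,\qquad c^0=Mu/2,\qquad d^0=MF(\mathbf 1_s-\mathbf 1_t)-B^\top c^0.$$

Multiplying a flow of value $F$ by $M$ and subtracting $c^0$ shows that $d^0$ is routable in $c^0$. For $i=1,\dots,R$, where $R=\lceil\log_2P\rceil$, apply Theorem 8 to $(c^{i-1},d^{i-1})$. Call the output $(f^i,c^i)$, and set $d^i=d^{i-1}-B^\top f^i$. By (1),

$$c^i\le(c^{i-1}+1)/2,\qquad |f^i|\le c^{i-1}-c^i+1.$$

The first inequality keeps $c^i\le P-1$ and gives $c^R\le2$, so $\|d^R\|_1\le4m$. The second telescopes, so $x=c^0+\sum_if^i$ satisfies

$$-R\le x\le Mu+R,\qquad B^\top x=MF(\mathbf 1_s-\mathbf 1_t)-d^R.$$

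Replace each $x_e$ by the nearest integer in $[0,Mu_e]$. The error in the demands is now integral, with $\ell_1$-norm at most $2m(R+2)<M$. Join $s$ to every other vertex by an auxiliary arc, directed and loaded so as to cancel the error there. We obtain a nonnegative integral flow that meets the demand $MF(\mathbf 1_s-\mathbf 1_t)$ exactly. Its total on the auxiliary arcs is less than $M$.

Next round one bit at a time, as in [Coh95, KP15]. Suppose that all values are multiples of $2^i$, where $2^i<M$. The demands are multiples of $M$, so the arcs that hold odd multiples of $2^i$ meet every vertex an even number of times. Split these arcs into undirected cycles in linear time. Push $2^i$ units around each cycle, in a direction that does not increase the auxiliary total. Each affected value moves to an adjacent multiple of $2^{i+1}$, so nonnegativity and the capacities $Mu$ are preserved.

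After $\log_2M$ rounds, every value is a multiple of $M$. The auxiliary total is still less than $M$, so it is zero. Dividing by $M$ gives an integral flow of value $F$ in the input graph.

To test an arbitrary $F$, run this procedure up to its time bound, and accept only if the output is a feasible flow of value $F$. Binary search over the integers in $[0,\sum_eu_e]$ then finds a maximum flow in $m^{1+O(1/D)}$ time, for every fixed $D$ and all sufficiently large $m$.

To obtain a single algorithm, interleave these algorithms for $D=1,2,\dots$, giving the $D$-th a share $2^{-D-1}$ of the time. Give the remaining half to the augmenting-path algorithm, which covers small inputs. Stop at the first output that is a feasible flow with no augmenting path. The running time is $O_D(m^{1+O(1/D)})$ for every $D$, and hence $m^{1+o(1)}$. Theorem 1 follows. □

## References

[CGH+20] Li Chen, Gramoz Goranci, Monika Henzinger, Richard Peng, and Thatchaphol Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In *FOCS*, 2020.

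[CKL+22] Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[Coh95] Edith Cohen. Approximate max-flow on small depth networks. *SIAM Journal on Computing*, 24(3), 1995.

[GRST21] Gramoz Goranci, Harald Räcke, Thatchaphol Saranurak, and Zihan Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *SODA*, 2021.

[KMPS26] Rasmus Kyng, Simon Meierhans, Maximilian Probst Gutenberg, and Aurelio Sulser. A simpler and faster min-cost flow solver via min-ratio cycles from distance oracles. *arXiv:2609.23852*, 2026.

[KP15] Donggu Kang and James Payor. Flow rounding. *arXiv:1507.08139*, 2015.

[Li21] Jason Li. Deterministic mincut in almost-linear time. In *STOC*, 2021. Numbering follows *arXiv:2106.05513*.

[Li26] Jason Li. Balancing weights, directed sparsification, and augmenting paths. *arXiv:2604.14633*, 2026.

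[Log26] Maximum flow with a logarithmic potential. Manuscript, August 2026.

[LW26] Jason Li and Alex Wice. Maximum flow without the outer IPM. *arXiv:2608.17384*, 2026.

[She13] Jonah Sherman. Nearly maximum flows in nearly linear time. In *FOCS*, 2013.

[VDBCK+24] Jan van den Brand, Li Chen, Rasmus Kyng, Yang P. Liu, Simon Meierhans, Maximilian Probst Gutenberg, and Sushant Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. In *FOCS*, 2024.

[Wic26] Alex Wice. Maximum flow and minimum-cost flow in near-linear time. *arXiv:2612.21496*, 2026.
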